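\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Instrumenting Discrete-Time Hazard Models\\
Without Control Functions:\\
A Sharp Identification Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I determine when instruments point identify a discrete-time hazard model without a model of the first stage. The hazard has a known analytic link $F$, time fixed effects, bounded regressors with a nonzero slope vector, and a time-invariant frailty. The regressors may depend on the frailty in any way, and each period's instrument shifts only that period's regressors. The answer depends on one number: the dimension $d$ of the space spanned by the translates of $1/(1-F)$. With at least $d$ periods, time-varying binary instruments give exact moment conditions. For an open and dense set of populations, these identify the slope within a compact parameter space and give a root-$n$ GMM estimator. With fewer than $d$ periods, no instrument identifies the slope, even locally, in any population whose first stage and frailty are diffuse in a sense that I define. The logit link has $d=2$, and with a binary treatment and a monotone first stage its odds ratio has a closed form. The Prentice and Gloeckler (1978) link and the probit link have $d=\infty$, so no finite follow-up suffices for them. In diffuse populations, a time-invariant instrument fails for every analytic link and every finite follow-up.

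\medskip
\noindent\textbf{Keywords}: Instrumental Variables, Hazard Model, Frailty, Control Function, Logit Model, Complementary Log-Log Model, Point Identification

\noindent\textbf{JEL Classification}: C14, C26, C35, C36, C41
\end{abstract}

\section{Introduction}

Hazard models describe when events such as loan default, re-employment and death occur. The data usually record only the period in which the event happens, and the regressors of interest are often correlated with unobserved risk. In a linear model, an instrument and 2SLS deal with such endogeneity whatever the true first stage is. Discrete-data hazard models lack a comparable tool.

Liu (2023) develops the theory of the leading substitute, the control function approach, for the Prentice and Gloeckler (1978) model. The method requires a correctly specified first stage. It also requires a function of the first-stage error to absorb all unobserved heterogeneity, leaving an exactly Gumbel error. Liu observes that the robustness of 2SLS to the first stage is lost in nonlinear models, and he calls for more robust IV methods. This raises the question of whether the extra assumptions are a feature of the method or are forced by the model.

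I answer this question for models in which the confounder is a time-invariant \emph{frailty}. I keep the timing of Liu's first stage, under which an instrument moves the regressors of its own period, and I leave the first stage otherwise unrestricted. The link $F$ is known and analytic, the regressors are bounded, and the slope vector is nonzero. Let $T$ be the number of periods and let $d$ be the dimension of the span of the translates of $1/(1-F)$. Theorem \ref{thm:main} shows that the threshold for identification is exactly
\[
T\ge d .
\]
At or above the threshold, explicit moment conditions based on time-varying binary instruments identify the slope within a compact parameter space, for an open and dense set of populations. Below it, the slope is not identified by any instrument in any \emph{diffuse} population. Roughly, a population is diffuse if its first stage and its frailty both contain some continuous noise.

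The choice between the two standard links therefore matters a great deal. The logit hazard model has $d=2$. Write $\tau$ for the failure period and $a_t$ for the observable index in period $t$. Its basic moment condition says that the mean of
\begin{equation}\label{eq:logit}
\one(\tau=2)\,e^{a_1}+\one(\tau>2)\,e^{a_2}
\end{equation}
does not depend on the first-period instrument, given the second-period instrument. With a binary treatment and a monotone first stage, I obtain a closed-form analog of the Wald estimator (Theorem \ref{thm:wald}). The Prentice and Gloeckler (1978) model has $d=\infty$, so further assumptions, such as a control function, are unavoidable there. Theorem \ref{thm:const} shows that time variation in the instrument is needed as well.

Section \ref{sec:lit} reviews related work. Section \ref{sec:theory} contains the model, the results and some extensions. Section \ref{sec:impl} describes how to compute the logit estimator, and Section \ref{sec:concl} concludes. Appendix \ref{app:A} proves Theorem \ref{thm:main}, and Appendix \ref{app:B} proves the remaining results.

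\section{Literature Review}\label{sec:lit}

\subsubsection*{Hazard Models with Endogenous Regressors}

Control function methods for hazard models include Terza et al.\ (2008), Mart\'inez-Camblor et al.\ (2019), who add a frailty to the second stage, and Liu (2023). Methods that avoid a first-stage model include Abbring and van den Berg (2005), Bijwaard and Ridder (2005) and Tedesco et al.\ (2023). These rely on continuously measured durations. Tchetgen Tchetgen et al.\ (2018) use time-varying instruments to identify marginal structural models, under restrictions on how compliance varies with the confounder.

For discrete outcomes, Chesher (2010) shows that single-equation IV models generally deliver only bounds. His model allows the whole error term to be correlated with the regressors. Here only its persistent part may be, and Theorem \ref{thm:main} says exactly when that difference restores point identification. Hausman and Woutersen (2014) obtain root-$n$ estimates from grouped durations with an unspecified frailty and exogenous time-varying regressors.

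\subsubsection*{Removing Unobserved Heterogeneity from Binary Choice Models}

In static binary panels with fixed effects, Chamberlain (2010) shows that the logit is special when there are two periods. Johnson (2004) and Davezies et al.\ (2023) find moment conditions in longer panels when the odds are a sum of exponentials. My moment function adapts the determinant construction of Davezies et al.\ (2023), which is an instance of functional differencing (Bonhomme, 2012).

Their moments cannot be used with a single spell, because they involve outcomes that come after the first event. This obstacle is familiar from work on non-repeated events (Allison \& Christakis, 2006; Farbmacher \& Tauchmann, 2021). Other ways of differencing out a frailty use groups (Frederiksen et al., 2007) or multiple spells (Bonhomme et al., 2025). I show that contrasts in the instruments can take the place of the missing outcomes.

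The negative results perturb the distribution of unobservables at an interior point, in the spirit of Chamberlain (2010) and Bonhomme et al.\ (2023). The difficulty here is that the perturbation must respect the independence and timing of an arbitrary instrument. To my knowledge, the single-spell IV moment conditions, the matching converse at every horizon and the closed-form estimator are new.

\section{Theory}\label{sec:theory}

\subsection{The IV Hazard Model with an Unrestricted First Stage}

\subsubsection*{Model Overview}

I suppress the entity subscript. Let $\tau$ be the failure period, and let follow-up end after period $T$. The vector $x_t\in\X\subset\R^K$ is the value that the regressors take in period $t$ if the entity is still at risk. The instruments are $z=(z_1,\dots,z_T)$. The unobservables are a scalar frailty $u$ and a first-stage disturbance $\eta$ of any dimension.

\begin{assumption}[Hazard]\label{as:haz}
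$F$ is a known real-analytic CDF on $\R$ with $F'>0$, and
\[
\Pr(\tau=t\mid \tau\ge t,z,u,\eta)=F(\psi_t+x_t'\beta+u),\qquad t=1,\dots,T.
\]
\end{assumption}

\begin{assumption}[Instrument Independence and Timing]\label{as:iv}
$z$ is independent of $(u,\eta)$, and $x_t=\chi_t(z_t,\eta)$ for unknown functions $\chi_t$.
\end{assumption}

\begin{rem}
The joint distribution of $(u,\eta)$ is unrestricted, and the instruments may be serially dependent. Liu's (2023) first stage is the case $\chi_t(z_t,\eta)=z_t'\pi+v_t$ with $\eta=(v_1,\dots,v_T)$. The two models are not nested. He allows a period-specific confounder, provided that it is a polynomial in $v_t$. I allow any persistent confounder, but not a period-specific one.
\end{rem}

\begin{assumption}[Data and Parameter Space]\label{as:data}
We observe IID draws of $z$, of $\min(\tau,T+1)$, and of $x_t$ for $t\le\min(\tau,T)$. The set $\X$ is a compact box with nonempty interior. We normalize $\psi_1=0$. The true value $\theta_0$ of $\theta=(\psi_2,\dots,\psi_T,\beta')'$ is interior to a compact set $\Theta$ on which $\beta\ne0$.
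\end{assumption}

\begin{rem}
If $\beta_0=0$, then $\tau$ is independent of $z$, which can be tested directly.
\end{rem}

A \emph{type} $\xi=(u,p_1,\dots,p_T)$ consists of a frailty and conditional distributions $p_t(\cdot\mid z_t)$ on $\X$. Given the type and $z$, the $x_t$ are independent draws from these distributions. A \emph{population} is a distribution $G$ of types that is independent of $z$. This is only a restatement of Assumption \ref{as:iv}: point masses reproduce any $\chi_t$, and the random draws can be absorbed into $\eta$. Let $\nu$ be the uniform distribution on $\X$.

\begin{defn}[Diffuse Population]
A population is \emph{diffuse} if it has a representation in which:
\begin{itemize}
\item all the $p_t$ have $\nu$-densities bounded by a common constant;
\item for some $\epsilon>0$, a fraction $\epsilon$ of entities, the \emph{background}, has $u$ uniform on a compact interval $I$ and has fixed densities $p_t^*(x\mid z_t)\ge\epsilon$.
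\end{itemize}
\end{defn}

It suffices that the densities $p_t$ are uniformly bounded above and away from zero, and that $u$ has a density bounded away from zero on some interval. A uniform component can then be split off. A non-identification result needs some condition of this kind, since $x_t=z_t$ would reveal that the regressors are exogenous.

\begin{defn}[Order of a Link]
Let $q=1-F$ and $R=1/q$. Let $W$ be the linear span of the functions $R(\cdot+u)$, $u\in\R$. The \emph{order} of $F$ is $d=\dim W\in\{2,3,\dots,\infty\}$.
\end{defn}

The order is finite exactly when the odds $R-1$ are a finite sum of polynomials times possibly complex exponentials (Lemma \ref{lem:link}). The leading cases are:
\begin{center}
\begin{tabular}{lll}
Link & $R(a)$ & Order $d$\\ \hline
Logit & $1+e^a$ & $2$\\
Aranda-Ordaz (1981), integer $k\ge1$ & $(1+e^a/k)^k$ & $k+1$\\
Aranda-Ordaz (1981), non-integer $k>0$ & $(1+e^a/k)^k$ & $\infty$\\
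Cloglog (Prentice \& Gloeckler, 1978) & $\exp(e^a)$ & $\infty$\\
Probit & $1/\Phi(-a)$ & $\infty$
\end{tabular}
\end{center}
In the third row $R$ is not entire, and in the last two it grows faster than any exponential. Up to location and scale, the logit is the only link of order two. The Aranda-Ordaz link arises when a proportional hazard is multiplied by IID unit-mean gamma shocks with shape $k$.

\subsubsection*{Moment Functions}

Suppose that $d\le T$. By Lemma \ref{lem:link}, $W$ has a basis $\omega=(1,\omega_2,\dots,\omega_d)'$ with $\omega_k(-\infty)=0$ for $k\ge2$. Write $e_1=(1,0,\dots,0)'$. For every $u$ there is then a vector $\ell_u$ such that
\begin{equation}\label{eq:ell}
\ell_u'\omega(a)=R(a+u)\quad\text{for all }a,\qquad \ell_u'e_1=1 .
\end{equation}
Let $h:\X\to\R^J$ have continuous, linearly independent components. With $a_t=\psi_t+x_t'\beta$, define
\[
g(\theta)=\one(\tau\ge d)\,h(x_d)\,
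\det\bigl[\omega(a_1),\ \dots,\ \omega(a_{d-1}),\ \one(\tau>d)\,\omega(a_d)-e_1\bigr].
\]
This is observable, since it vanishes for entities that fail before period $d$. For the logit link and $h=1$, it equals \eqref{eq:logit}.

Suppose that the instruments are binary. For $\zeta\in\{0,1\}^{d-1}$, let \emph{cell} $\zeta$ be the event that $(z_1,\dots,z_{d-1})=\zeta$ and $z_d=0$. The moment is the full interaction contrast
\[
m(\theta)=\sum_{\zeta}(-1)^{d-1-\sum_t\zeta_t}\;\E[g(\theta)\mid\text{cell }\zeta].
\]
No instrument is needed in period $d$, since $z_d\equiv0$ is allowed.

\begin{prop}[Exact Moment Conditions]\label{prop:mom}
Under Assumptions \ref{as:haz} and \ref{as:iv}, if $d\le T$, $\X$ is compact and every cell has positive probability, then $m(\theta_0)=0$.
\end{prop}

\begin{proof}
Let $b_t(x)=q(\psi_{0t}+x'\beta_0+u)\,\omega(\psi_t+x'\beta)$. The probability of surviving a period can be placed in that period's column, so
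\[
\E[g(\theta)\mid z,u,\eta]=h(x_d)\det[b_1(x_1),\dots,b_{d-1}(x_{d-1}),\,b_d(x_d)-e_1].
\]
Column $t$ depends on $z$ only through $z_t$. Write $x_t^j=\chi_t(j,\eta)$. Multilinearity and Assumption \ref{as:iv} give
\begin{equation}\label{eq:m}
m(\theta)=\E\Bigl\{h(x_d^0)\det\bigl[b_1(x_1^1)-b_1(x_1^0),\dots,b_{d-1}(x_{d-1}^1)-b_{d-1}(x_{d-1}^0),\,b_d(x_d^0)-e_1\bigr]\Bigr\}.
\end{equation}
At $\theta_0$, \eqref{eq:ell} gives $\ell_u'b_t(x)=1=\ell_u'e_1$. All $d$ columns are orthogonal to $\ell_u$, so the determinant is zero.
\end{proof}

In the logit case, the conditional mean of \eqref{eq:logit} is $e^{a_2}q(a_2+u)$. The weights thus undo selection in period 1, entity by entity, without knowledge of $u$.

\subsection{Identification and Root-$n$ Asymptotic Theory}

Let $\hat m$ be $m$ with sample cell means in place of expectations. Let $\hat\theta$ minimize $\hat m'B\hat m$ over $\Theta$, where $B$ is positive definite. Call a population \emph{regular} if $\theta_0$ is the only zero of $m$ in $\Theta$ and $\Gamma=\nabla_\theta m(\theta_0)$ has full column rank.

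\begin{thm}[Identification Threshold]\label{thm:main}
Let Assumptions \ref{as:haz}--\ref{as:data} hold.
\begin{enumerate}
\item[(a)] Suppose that $T\ge d$. Keep only the first $d$ periods, so that $\theta=(\psi_2,\dots,\psi_d,\beta')'$. Let the instruments be binary, with every cell having positive probability, and take $J>\dim\theta$. Then the regular populations are open and dense in total variation, both among all populations and among diffuse ones. In every regular population, $\theta_0$ is point identified in $\Theta$, and
\[
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}
N\bigl(0,\ (\Gamma'B\Gamma)^{-1}\Gamma'B\Omega B\Gamma(\Gamma'B\Gamma)^{-1}\bigr),
\]
where $\Omega=\sum_\zeta\mathrm{Var}(g(\theta_0)\mid\text{cell }\zeta)/\Pr(\text{cell }\zeta)$.
\item[(b)] Suppose that $T<d$. Let the instruments have any distribution, and let the population be diffuse. Then, for every $\theta$ in a neighborhood of $\theta_0$, there is a population that generates exactly the same distribution of the data under $\theta$. It can be chosen to have the true frailty distribution.
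\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\begin{rem}
Part (b) concerns the full distribution of the data, and so it rules out consistent estimation by any method. It holds with continuous instruments and with a known frailty distribution. It applies to the Prentice and Gloeckler (1978) model for every finite $T$.
\end{rem}

\begin{rem}
Regularity plays the role of the 2SLS rank condition. It cannot hold in every population, since the instruments might be irrelevant.
\end{rem}

\subsubsection{A Closed Form for a Binary Treatment}

For a binary treatment, the monotonicity condition of Imbens and Angrist (1994) can replace genericity. Let $x_t$ and $z_t$ be binary. For an event $E$, let
\[
\Delta[E]=\Pr(E\mid 1,1)-\Pr(E\mid1,0)-\Pr(E\mid0,1)+\Pr(E\mid0,0),
\]
where the conditioning is on $(z_1,z_2)$. For $j,k\in\{0,1\}$, define
\begin{align*}
M_{jk}&=(-1)^{j+k}\Delta[x_1=j,\,x_2=k,\,\tau=2],\\
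N_{jk}&=(-1)^{j+k}\Delta[x_1=j,\,x_2=k,\,\tau>2].
\end{align*}
Also let $D_k=N_{0k}-N_{1k}$ and $L=D_1M_{00}+D_0M_{11}$.

\begin{thm}[Wald Estimator for the Logit Hazard]\label{thm:wald}
Let Assumptions \ref{as:haz} and \ref{as:iv} hold with the logit link, $T=2$, binary $x_t$ and binary $z_t$. Suppose that all four values of $z$ have positive probability. Suppose that $\chi_t(1,\eta)\ge\chi_t(0,\eta)$ for $t=1,2$, and that with positive probability both inequalities are strict. Then $\beta_0$ has the sign of $D_0$. If $\beta_0\ne0$,
\[
e^{\beta_0}=\frac{L+\sqrt{L^2-4D_0D_1M_{01}M_{10}}}{2D_1M_{10}},
\qquad
e^{\psi_{01}-\psi_{02}}=\frac{D_0}{e^{\beta_0}M_{10}-M_{00}},
\]
and the sample analogs from IID data are root-$n$ consistent and asymptotically normal.
\end{thm}

The Prentice and Gloeckler (1978) model has no such formula.

\begin{prop}\label{prop:bin}
With the cloglog link, $\X=\{0,1\}$ and any finite $T$, the conclusion of Theorem \ref{thm:main}(b) holds for Lebesgue-almost every $\theta_0$. Suppose also that the instruments are binary and the first stage is monotone, with $p_t^*(1\mid1)>p_t^*(1\mid0)$ for all $t$. Then the alternative populations can be taken to be monotone.
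\end{prop}

\subsubsection{Why the Instrument Must Vary over Time}

If $z_1=\dots=z_T$, the timing in Assumption \ref{as:iv} has no content, because the one instrument can shift the whole path of the regressors. Then no link works.

\begin{thm}[Time-Invariant Instruments]\label{thm:const}
Let Assumptions \ref{as:haz}--\ref{as:data} hold with $z_1=\dots=z_T$, and let the population be diffuse. Then the conclusion of Theorem \ref{thm:main}(b) holds for every finite $T$, whatever the order of $F$.
\end{thm}

Theorems \ref{thm:wald} and \ref{thm:const} and Proposition \ref{prop:bin} are proved in Appendix \ref{app:B}.

\subsection{Extensions}

The statements in this subsection concern the validity of moment conditions. I do not claim that these moments identify $\theta_0$ without a rank condition.

\subsubsection{Later Periods and Lagged Instrument Effects}

Conditional on $z_1,\dots,z_s$ and on survival through period $s$, the later instruments are still independent of $(u,\eta)$. Proposition \ref{prop:mom} therefore applies to every window of $d$ consecutive periods.

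Now take the logit link and let $x_t$ depend on $z_{t-k+1},\dots,z_t$. Form $k+1$ consecutive blocks of $k$ periods. Let $\sigma_j\in\R^{k+1}$ list the elementary symmetric polynomials, of degrees $0,\dots,k$, in the values of $e^{a_t}$ in block $j$. At $\theta_0$, the reciprocal of the probability of surviving block $j$ is $(1,e^u,\dots,e^{ku})\sigma_j$. The instrument in a block's first period affects only that block. Hence, by the proof of Proposition \ref{prop:mom},
\[
\one\{\tau>k(k+1)\}\det[\sigma_1,\dots,\sigma_{k+1}]
\]
has a zero interaction contrast in these $k+1$ instruments when the others are held fixed.

\subsubsection{Mismeasured Regressors}

Take the logit link and suppose that we observe $x_t+\varepsilon_t$. Let $\varepsilon_1$ and $\varepsilon_2$ be identically distributed and independent of the other variables, with $\E[e^{\varepsilon_1'\beta_0}]<\infty$. Using the mismeasured regressors multiplies the conditional mean of \eqref{eq:logit} by this constant. The moment condition with $h=1$ is therefore still valid.

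\subsubsection{Rare Events in the Prentice and Gloeckler (1978) Model}

For the cloglog link with $T\ge2$, form $m$ with $T$ in place of $d$ and with $\omega(a)=(1,e^a,\dots,e^{(T-1)a})'$. Then
\[
\|m(\theta_0)\|\le c\,\E[e^{Tu}],
\]
where $c$ does not depend on the population. To see this, let $\ell_u=(e^{ku}/k!)_{k=0}^{T-1}$. The Poisson tail bound gives $|q(a+u)\ell_u'\omega(a)-1|\le e^{T(a+u)}/T!$. In \eqref{eq:m}, replacing the first row by $\ell_u'$ times the matrix does not change the determinant. That row is then $O(e^{Tu})$, and the other rows are bounded. So the moments are violated only at the order of the $T$-th power of the per-period hazard.

\section{Implementation}\label{sec:impl}

For the logit hazard with a binary instrument, estimation takes three steps.
\begin{enumerate}
\item Choose $J>K+1$ linearly independent functions $h$, such as monomials in $x_2$.
\item For each entity with $z_2=0$, multiply \eqref{eq:logit} by $h(x_2)$. Record zero for entities that fail in period 1, and keep them in the sample.
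\item Use GMM to equate the means of this vector in the groups $z_1=0$ and $z_1=1$. Estimate $\Gamma$ and $\Omega$ by their sample analogs.
\end{enumerate}
Entities with $z_2=1$ and later windows supply further moments. No first-stage regression is run, and no frailty distribution is estimated.

\section{Conclusion}\label{sec:concl}

With a time-invariant confounder and instruments that act within their own period, the link function decides whether a discrete-time hazard model can be instrumented without a first-stage model. A link of order $d$ generically allows this with $d$ periods. In diffuse populations, it never does with fewer. Practitioners who have a time-varying instrument can therefore use the logit hazard and dispense with the control function. Those who use the Prentice and Gloeckler (1978) model, or a time-invariant instrument, must add assumptions or report bounds.

\appendix
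\numberwithin{equation}{section}
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:A}

\subsection*{Translates of the Link}

For distinct points $u_1,u_2,\dots$, write
\[
\kappa_{ij}(a)=\frac1{q(a+u_i)-q(a+u_j)} .
\]
This is real analytic, because $q$ is analytic and strictly decreasing. For analytic functions, linear independence on $\R$ and on an interval are equivalent.

\begin{lem}\label{lem:link}\hfill
\begin{enumerate}
\item[(i)] If $d<\infty$, the complexification of $W$ has a basis $\{a^ke^{\lambda a}:\lambda\in\Lambda,\ 0\le k<n_\lambda\}$ for a finite set $\Lambda\subset\mathbb C$. Here $0\in\Lambda$, $n_0=1$, and every other $\lambda$ has positive real part. In this basis, $R$ has constant term $1$ and a nonzero coefficient on each $a^{n_\lambda-1}e^{\lambda a}$.
\item[(ii)] For finite $N\le d$, the functions $R(\cdot+u_1),\dots,R(\cdot+u_N)$ are linearly independent for an open dense set of $(u_1,\dots,u_N)$.
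\item[(iii)] For distinct $u_i,u_j,u_k$, the functions $\kappa_{ij}$ and $\kappa_{ik}$ are linearly independent.
\item[(iv)] If $3\le d<\infty$, then for each $N$ the functions $\kappa_{ij}$, $i<j\le N$, are linearly independent on an open dense set of $(u_1,\dots,u_N)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) $W$ is finite-dimensional and translation invariant, so it is closed under differentiation. By the Cayley--Hamilton theorem, it is the solution space of a constant-coefficient ODE of order $d$. This gives the basis. Every element of $W$ has a finite limit at $-\infty$, and $R(-\infty)=1$. This gives the claims about $\Lambda$ and the constant term. If a top coefficient vanished, the translates of $R$ could not span $W$.

(ii) For suitable points $s_1,\dots,s_N$, the determinant $\det[R(s_k+u_j)]$ is a nonzero analytic function of $(u_1,\dots,u_N)$.

(iii) Dependence would give $\sum_lc_lF'(\cdot+u_l)=0$ with $c\ne0$. The Fourier transform of $F'$ is nonzero near the origin. So $\sum_lc_le^{\mathrm{i}su_l}=0$ for all small $s$, which forces $c=0$.

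(iv) Let $R_j=R(\cdot+u_j)$, which is entire by (i). Then $\kappa_{ij}=R_iR_j/(R_j-R_i)$. Let $U_{ij}$ be the set of tuples for which $R_j-R_i$ has a complex zero $a^*$ with $R_i(a^*)\ne0$ and with $R_k(a^*)\ne R_l(a^*)$ for all other pairs $\{k,l\}$. We consider only tuples with distinct entries. The set $U_{ij}$ is open by Hurwitz's theorem.

It is also dense. First perturb $u_j$ so that $u_j-u_i$ is not a difference of two zeros of $R$; this excludes countably many values. For $\lambda\in\Lambda\setminus\{0\}$ we have $e^{\lambda u_j}\ne e^{\lambda u_i}$, so $R_j-R_i$ has a nonzero coefficient on $a^{n_\lambda-1}e^{\lambda a}$. Since $\sum_{\lambda\ne0}n_\lambda\ge2$, the function $R_j-R_i$ is not of the form $ce^{\lambda a}$. It is entire of exponential type, so by Hadamard's factorization theorem it has a zero $a^*$. Our choice of $u_j$ ensures that $R_i(a^*)\ne0$. Now perturb the other $u_k$, one at a time, so that the values $R(a^*+u_k)$ differ from each other and from $R_i(a^*)$.

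On the open dense set $\bigcap U_{ij}$, each $\kappa_{ij}$ has a pole that none of the others has. They are therefore independent.
\end{proof}

\subsection*{Two Facts from Linear Algebra}

The first fact is a special case of Rado's theorem on independent transversals.

\begin{lem}\label{lem:rado}
Let $H_1,\dots,H_d$ be subspaces of $\R^d$, $d\ge2$, each of dimension at least $d-1$. If $\det[v_1,\dots,v_d]=0$ for all $v_t\in H_t$, then they are all the same hyperplane.
\end{lem}

\begin{proof}
Otherwise, relabel so that $H_{d-1}+H_d=\R^d$. Choose independent vectors $v_t\in H_t$ for $t\le d-2$, one at a time. The quotient by their span is a plane. The images of $H_{d-1}$ and $H_d$ in it are nonzero and together span it. So the $v_t$ can be completed to a basis, a contradiction.
\end{proof}

Write $\langle f,\phi\rangle=\int f\phi\,d\nu$.

\begin{lem}[Splitting]\label{lem:split}
Let $\phi_1,\dots,\phi_N$ be bounded and linearly independent in $L^2(\nu)$, and partition their indices into groups $B_1,\dots,B_r$. There are linear operators $P_1,\dots,P_r$, bounded in the sup norm, that sum to the identity and satisfy $\langle P_kf,\phi_l\rangle=0$ for all $l\notin B_k$. They depend continuously on the $\phi_l$.
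\end{lem}

\begin{proof}
Let $(\phi_l^*)$ be the dual basis in the span of the $\phi_l$. For $k\ge2$, set $P_kf=\sum_{l\in B_k}\langle f,\phi_l\rangle\phi_l^*$. Set $P_1=\mathrm{Id}-\sum_{k\ge2}P_k$.
\end{proof}

\subsection*{Main Proof}

\subsubsection*{Part 1 -- Identification and Estimation When $T\ge d$}

Write $m(\theta;G)$ for \eqref{eq:m} in population $G$. It is linear in $G$ and smooth in $\theta$. Its derivatives are bounded on compact sets, uniformly in $G$. For $r\in\R$ and a unit vector $v$, define
\[
\tilde m(r,v;G)=\int_0^1\nabla_\theta m(\theta_0+srv;G)\,v\,ds .
\]
By Proposition \ref{prop:mom}, this equals $m(\theta_0+rv;G)/r$ for $r\ne0$, and it equals $\Gamma v$ for $r=0$. So $G$ is regular exactly when $\tilde m$ has no zero on the compact set
\[
\mathcal K=\{(r,v):r\ge0,\ \|v\|=1,\ \theta_0+rv\in\Theta\}.
\]
Openness in total variation follows.

For density, consider \emph{pure} types, which have $u=0$ and deterministic responses $x_t^0,x_t^1$. I claim that, for each $(r,v)\in\mathcal K$, the vectors $\tilde m(r,v;\xi)$ of pure types span $\R^J$. By \eqref{eq:m}, each is $h(x_d^0)$ times a scalar that is analytic in $x_d^0$. It suffices to show that this scalar is nonzero for some pure type. Fixing that type's earlier responses, the scalar is then nonzero for a dense set of $x_d^0$, and the values of $h$ on that set span $\R^J$.

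\paragraph{The case $r>0$.} Let $\theta=\theta_0+rv$. For $t<d$, let $H_t$ be the span of the differences $b_t(x)-b_t(\tilde x)$ over $x,\tilde x\in\X$. Let $H_d$ be the span of the vectors $b_d(x)-e_1$. Since $\beta\ne0$, the vectors $b_t(x)$ span $\R^d$. Hence $\dim H_t\ge d-1$ for all $t$.

Suppose that the determinant in \eqref{eq:m} vanishes for all pure types. By Lemma \ref{lem:rado}, there is an $\ell\ne0$ such that $\ell'b_t(x)$ equals a constant $k_t$ for each $t$. Also $k_t\ne0$, since the $b_t(x)$ span $\R^d$. With $\phi=\ell'\omega\in W$, this says that
\[
\phi(\psi_t+x'\beta)=k_tR(\psi_{0t}+x'\beta_0).
\]
The identity holds on $\X$, and so on $\R^K$ by analyticity. As $R$ is strictly increasing, $\beta_0=c\beta$ for some $c\ne0$. The exponents of $\phi$ are then $c\Lambda$, so $c\Lambda=\Lambda$. Lemma \ref{lem:link}(i) gives $c>0$, and comparing the largest real parts gives $c=1$.

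Thus $k_tR(a+\psi_{0t}-\psi_t)$ does not depend on $t$. Letting $a\to-\infty$ shows that the $k_t$ are equal. So $\psi_{0t}-\psi_t$ is constant in $t$, and it is zero by the normalization. Hence $\theta=\theta_0$, a contradiction.

\paragraph{The case $r=0$.} Write $v=(\dot\psi_2,\dots,\dot\psi_d,\dot\beta')'$ and $\dot\psi_1=0$. At $\theta_0$, each $H_t$ equals $\ell_0^\perp$, with $\ell_0$ as in \eqref{eq:ell}. Since $\ell_0'e_1=1$, dropping the first coordinate maps $\ell_0^\perp$ onto $\R^{d-1}$. Let $\bar b_t$ denote the last $d-1$ coordinates of $b_t$ at $\theta_0$.

Replace the first row of the matrix in \eqref{eq:m} by $\ell_0'$ times the matrix. This leaves the determinant unchanged, and the new row vanishes at $\theta_0$. So the derivative in direction $v$ is obtained by differentiating that row alone. Define
\[
\gamma_t(x)=q(a)R'(a)(\dot\psi_t+x'\dot\beta),\qquad a=\psi_{0t}+x'\beta_0 .
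\]
In the resulting matrix, column $t<d$ is a difference of two values of $(\gamma_t,\bar b_t')'$. Column $d$ is a value of $(\gamma_d,\bar b_d')'$. The possible values of each column span a space that projects onto the last $d-1$ coordinates.

Suppose that all these determinants vanish. By Lemma \ref{lem:rado}, the spaces are one hyperplane, which must be a graph over the last $d-1$ coordinates. Hence $\gamma_t=w'\bar b_t+k_t$ for one vector $w$ and constants $k_t$. Multiplying by $R(a)$ gives
\[
R'(a)(\dot\psi_t+x'\dot\beta)=\phi(a)+k_tR(a)
\]
for a single $\phi\in W$. As $R'>0$, we get $\dot\beta=c\beta_0$ for some $c$. Since $R'\in W$, it follows that $c\,aR'(a)\in W$. But $aR'(a)$ contains a term $a^{n_\lambda}e^{\lambda a}$ with $\lambda\ne0$, so $c=0$.

Subtracting the equation for period 1 now gives $\dot\psi_tR'=(k_t-k_1)R$. At $-\infty$, we have $R'\to0$ and $R\to1$. So $k_t=k_1$ and $\dot\psi_t=0$. Thus $v=0$, a contradiction. This proves the claim.

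\paragraph{Density.} By compactness, there are pure types $\xi_1,\dots,\xi_N$ such that the matrix $M(r,v)$ with columns $\tilde m(r,v;\xi_j)$ has rank $J$ throughout $\mathcal K$. Spread each deterministic response uniformly over a small neighborhood in $\X$. The types then have bounded densities, and $M$ still has rank $J$ on an open neighborhood $\mathcal U$ of $\mathcal K$ in $\R\times\{\|v\|=1\}$. For any $G$, the set
\[
\{(r,v,\pi)\in\mathcal U\times\R^N:\ \tilde m(r,v;G)+M(r,v)\pi=0\}
\]
is a smooth manifold of dimension $\dim\theta+N-J<N$. Its projection on $\pi$ is therefore Lebesgue null. So, for almost every $\pi$ with positive entries, the population proportional to $G+\sum_j\pi_j\delta_{\xi_j}$ is regular. It is diffuse if $G$ is, and it tends to $G$ as $\pi\to0$.

\paragraph{Estimation.} The function $m$ is determined by the distribution of the data. By Proposition \ref{prop:mom}, it vanishes at any parameter value that can generate the data. Regularity therefore gives identification. The function $g$ and its derivatives are bounded on $\Theta$, so $\hat m$ and $\nabla_\theta\hat m$ converge uniformly in probability. The CLT for cell means gives $\sqrt n\,\hat m(\theta_0)\xrightarrow{d}N(0,\Omega)$. Together with the unique interior zero and the full rank of $\Gamma$, these are the usual conditions for consistency and asymptotic normality of a minimum distance estimator (Newey \& McFadden, 1994, Theorems 2.1 and 3.2). This proves (a).

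\subsubsection*{Part 2A -- Correcting One Period When $T<d$}

Let $(\psi,\beta)$ be a trial value near the truth, without the normalization of $\psi_1$. Let $q_s(u)$ be the function $x_s\mapsto q(\psi_s+x_s'\beta+u)$. Put $R_s(u)=1/q_s(u)$ and $S_t(u)=\prod_{s\le t}q_s(u)$, with $S_0=1$.

A \emph{product of level $t$} is a function $\prod_{s\le t}f_s(x_s,z_s)$ with bounded factors. Inner products and the operators of Lemma \ref{lem:split} act on $x_s$, for each fixed $z_s$. A product is \emph{centered} if $\langle f_s,1\rangle=0$ for every $s$.

\begin{lem}\label{lem:level}
Let $1\le t\le T<d$. There are points $u_1,\dots,u_N$ in the interior of $I$, and a neighborhood of $(\psi_0,\beta_0)$, on which the following holds. Suppose that $A$ and $C$ are finite sums of level-$t$ products, with $\int A\,\nu(dx_t)=0$. Then there are finite sums $H_1,\dots,H_N$ of centered products such that
\[
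\sum_jS_{t-1}(u_j)H_j=A,\qquad \sum_jS_t(u_j)H_j=C .
\]
The $H_j$ are obtained by applying a fixed finite list of linear operators to the factors of $A$ and $C$. These operators are uniformly bounded and continuous in $(\psi,\beta)$.
\end{lem}

\begin{proof}
Since $\beta\ne0$, the index ranges over an interval as $x$ ranges over $\X$. So the independence statements of Lemma \ref{lem:link} hold in $L^2(\nu)$. In this proof, $\kappa_{ij}=1/(q_t(u_i)-q_t(u_j))$.

\emph{Matching $A$.} Subtracting the $x_t$-mean from each last factor does not change $A$. So we may assume that the last factors have mean zero. Choose $t$ points with independent translates of $R$. For each $s<t$, split factor $s$ by Lemma \ref{lem:split} with respect to the functions $R_s(u_j)$, using singleton groups. Each piece is orthogonal to all of these functions except possibly one.

There are $t-1$ such factors and $t$ points. So each resulting product $P$ has an index $j$ for which factor $s$ is orthogonal to $R_s(u_j)$ for all $s<t$. Then $P/S_{t-1}(u_j)$ is centered, and we add it to $H_j$. This matches $A$. After subtracting the contribution of these terms from $C$, it remains to treat the case $A=0$.

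\emph{Matching $C$.} Call a product $P$ \emph{$(i,j)$-orthogonal} if its last factor is orthogonal to $\kappa_{ij}$ and, for each $s<t$, factor $s$ is orthogonal to both $R_s(u_i)$ and $R_s(u_j)$. For such a $P$, the products
\[
\kappa_{ij}P/S_{t-1}(u_i)\qquad\text{and}\qquad-\kappa_{ij}P/S_{t-1}(u_j)
\]
are centered. Add them to $H_i$ and $H_j$ respectively. Together they contribute $0$ to the first equation and $P$ to the second. It thus suffices to split any product into products of this kind. There are two cases.

Suppose first that $d\ge t+2$ or $t=1$. Choose $t+2$ distinct points, with independent translates of $R$ if $t\ge2$. Split the first $t-1$ factors as above. Each resulting product has at least three indices $i,j,k$ at which all those factors satisfy the required orthogonality. By Lemma \ref{lem:link}(iii), its last factor can be split into a piece orthogonal to $\kappa_{ij}$ and a piece orthogonal to $\kappa_{ik}$.

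The remaining case is $d=t+1\ge3$. By Lemma \ref{lem:link}(ii) and (iv), there are two disjoint sets of $t+1$ points such that each set gives independent translates of $R$ and all the $\kappa_{ij}$ are independent. Split the last factor into two pieces, one orthogonal to every $\kappa_{ij}$ from the first set and the other orthogonal to every $\kappa_{ij}$ from the second. For each piece, split the first $t-1$ factors using the corresponding set. At least two of its $t+1$ indices remain, as required.

The points are chosen once. All Gram matrices are nonsingular and continuous in $(\psi,\beta)$, which gives the last sentence of the lemma.
\end{proof}

\subsubsection*{Part 2B -- Constructing an Observationally Equivalent Population}

For a type $\xi$, conditional on $z$, the densities of $(x_1,\dots,x_t)$ on the events $\{\tau\ge t\}$ and $\{\tau>t\}$ are
\[
A_t=S_{t-1}(u)\prod_{s\le t}p_s,\qquad C_t=S_t(u)\prod_{s\le t}p_s .
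\]
Their population averages, for $t\le T$, determine the distribution of the data given $z$. With $C_0=1$, they satisfy
\begin{equation}\label{eq:cons}
\int A_t\,\nu(dx_t)=C_{t-1}.
\end{equation}

A \emph{correction} of level $t$ is a pair $(u,H)$, where $H$ is a centered product of level $t$. Its \emph{effect} on $(A_r,C_r)$ is defined to be zero for $r<t$, and to be
\[
\bigl(S_{r-1}(u),\,S_r(u)\bigr)\,H\prod_{t<s\le r}p_s^*\qquad\text{for }r\ge t .
\]
Effects satisfy \eqref{eq:cons} with $C_0=0$, because $H$ is centered.

Fix a type $\xi$ and a shift $e\in[-\epsilon_1,\epsilon_1]$, where $\epsilon_1>0$ is small. The \emph{discrepancy} is the value of $(A_t,C_t)_{t\le T}$ under $\theta_0$ minus its value under $\theta$. Let
\[
\delta(\theta)=\sup_{t,x,u}\bigl|F(\psi_t+x'\beta+u)-F(\psi_{0t}+x'\beta_0+u)\bigr| .
\]
Since $F$ is uniformly continuous and $\X$ is bounded, $\delta(\theta)\to0$ as $\theta\to\theta_0$. By telescoping, the discrepancy is a finite sum of products. Each has one factor that is $O(\delta(\theta))$, while the others are bounded, uniformly in $\xi$.

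Remove the discrepancy one level at a time. Suppose that it has been removed below level $t$. By \eqref{eq:cons}, what remains at level $t$ is a pair $(A,C)$ with $\int A\,\nu(dx_t)=0$. Apply Lemma \ref{lem:level} with every $\psi_s$ replaced by $\psi_s+e$. This gives corrections at the frailty values $u_j+e$ whose effects equal $(A,C)$ at level $t$. They do not affect lower levels. Subtract their effects from the higher levels and continue.

After level $T$ we have a finite list of corrections whose total effect is the discrepancy. The length of the list, the levels and the points $u_j$ do not depend on $(\xi,e)$. Fix any $\epsilon_2\in(0,\epsilon]$. After rescaling the factors, each correction has the form
\[
\Bigl(u_j+e,\ c\prod_{s\le t}f_s(x_s,z_s;\xi,e)\Bigr),\qquad |f_s|\le\epsilon_2,\quad\langle f_s,1\rangle=0 .
\]
Here $c=O(\delta(\theta))$ does not depend on $(\xi,e)$, and the $f_s$ are measurable in $(\xi,e)$.

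It remains to realize these signed corrections by a probability distribution. For each correction in the list, select a mass $c$ of background entities whose frailty is $u_j+e$, with $e$ uniform on $[-\epsilon_1,\epsilon_1]$. These groups can be chosen to be disjoint once $\delta(\theta)$ is small. Give each selected entity an independent label $\xi$ drawn from $G$. Also give it independent random signs $(\sigma_1,\dots,\sigma_t)$, drawn uniformly from the sign vectors with $\prod_s\sigma_s=1$. For $s\le t$, replace its density $p_s^*$ by
\[
p_s^*+\sigma_sf_s(\cdot,z_s;\xi,e).
\]
This is a probability density, and it depends on the instruments only through $z_s$.

The product of the signs over any nonempty proper subset has mean zero. So, averaged over the signs, the joint density of the regressors changes by exactly $\prod_{s\le t}f_s\prod_{s>t}p_s^*$. The change in $(A_r,C_r)$ under $\theta$ is therefore the effect of the correction, averaged over $(\xi,e)$.

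Summing over the list, the new population under $\theta$ has the same averages of $(A_t,C_t)$ as $G$ has under $\theta_0$. No entity's frailty was changed, and the construction is independent of $z$. This proves (b). \qed

\section{Proofs of the Remaining Results}\label{app:B}

\subsection*{Proof of Theorem \ref{thm:wald}}

Let $r=e^{\beta_0}$, $\rho=e^{\psi_{01}-\psi_{02}}$ and $V_t=e^{\psi_{0t}+u}$. Write $q_t(j)=1/(1+r^jV_t)$ and $F_t(j)=1-q_t(j)$. Let $\iota$ indicate that the entity is a complier in both periods. By monotonicity and Assumption \ref{as:iv},
\[
M_{jk}=\E[\iota\,q_1(j)F_2(k)]>0,\qquad N_{jk}=\E[\iota\,q_1(j)q_2(k)] .
\]
Thus $D_k=\E[\iota\,(q_1(0)-q_1(1))q_2(k)]$ has the sign of $\beta_0$.

Now let $\beta_0\ne0$. The identity $q_1(j)\{q_2(k)+\rho r^{j-k}F_2(k)\}=q_2(k)$ shows that $N_{jk}+\rho r^{j-k}M_{jk}$ does not depend on $j$. Hence
\begin{equation}\label{eq:D}
D_k=\rho r^{-k}(rM_{1k}-M_{0k}),\qquad k=0,1 .
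\end{equation}
Put $\mu_k=M_{0k}/M_{1k}$ and $\gamma=D_0M_{11}/(D_1M_{10})>0$. Eliminating $\rho$ shows that $r$ is a root of
\[
Q(s)=s(s-\mu_0)-\gamma(s-\mu_1).
\]

To select the root, consider
\[
Y_1=\frac{q_1(0)}{q_1(1)}=\frac{1+rV_1}{1+V_1},\qquad
Y_2=\frac{F_2(1)}{F_2(0)}=\frac{r(1+V_2)}{1+rV_2}.
\]
Let $\tilde\E$ be the expectation under weights proportional to $\iota\,q_1(1)F_2(0)$. Then $\mu_0=\tilde\E[Y_1]$ and $\mu_1=\tilde\E[Y_1Y_2]/\tilde\E[Y_2]$. The variables $Y_1$ and $Y_2$ are monotone in $u$ in opposite directions. So their covariance is nonpositive, and $\mu_1\le\mu_0$. It follows that
\[
Q(\mu_0)=-\gamma(\mu_0-\mu_1)\le0,\qquad Q(\mu_1)=\mu_1(\mu_1-\mu_0)\le0 .
\]
Both $\mu_0$ and $\mu_1$ therefore lie weakly between the roots of $Q$.

Finally, $Y_1$ lies strictly between $1$ and $r$. If $r>1$, then $r>\mu_0$, so $r$ is the larger root. If $r<1$, then $r<\mu_1$, so $r$ is the smaller root. In both cases the roots are distinct. The stated formula selects the correct one, because its denominator has the sign of $\beta_0$. Equation \eqref{eq:D} with $k=0$ gives $\rho$. The discriminant is positive and the denominators are nonzero, so the delta method applies to the sample frequencies. \qed

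\subsection*{Proof of Proposition \ref{prop:bin}}

Only Lemma \ref{lem:level} needs a new proof. For almost every $\theta_0$, the numbers $\sum_{s\le t}e^{\psi_{0s}+x_s\beta_0}$ are distinct as $t$ ranges over $0,\dots,T$ and $x$ ranges over $\{0,1\}^t$. The corresponding functions
\[
u\mapsto S_t(u)=\exp\Bigl(-e^u\sum_{s\le t}e^{\psi_{0s}+x_s\beta_0}\Bigr)
\]
are then linearly independent on $I$.

Let $H=\prod_{s\le t}(2x_s-1)$, which is centered. The pairs $(A,C)$ of functions on $\{0,1\}^t$ with $\int A\,\nu(dx_t)=0$ form a space of dimension $2^{t-1}+2^t$. By the linear independence above, the pairs $(S_{t-1}(u)H,S_t(u)H)$ span this space as $u$ ranges over the interior of $I$. Choose points $u_j$ that give a basis. They still do so for nearby parameter values.

The coordinates of $(A,C)$ in this basis are linear combinations of the values of $A$ and $C$ at points of $\{0,1\}^t$. These values are sums of products of functions of the individual $z_s$. This gives Lemma \ref{lem:level}, and Part 2B applies unchanged. If $\epsilon_2$ is small enough, the perturbed background types remain monotone in $z_t$. \qed

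\subsection*{Proof of Theorem \ref{thm:const}}

When $z_1=\dots=z_T$, any conditional distribution of the path $x\in\X^T$ given $(u,z)$ is consistent with Assumption \ref{as:iv}. Write $S_t^\theta(x,u)$ for the probability of surviving through period $t$, and put
\[
\Delta_t(x,z)=\int\bigl(S_t^{\theta_0}-S_t^\theta\bigr)(x,u)\prod_{s\le T}p_s(x_s\mid z_s)\,dG,\qquad t=0,\dots,T .
\]
Then $\Delta_0=0$ and $\sup|\Delta_t|=O(\delta(\theta))$. I construct a function $H(x,z,u)$, for $u\in I$, such that
\begin{equation}\label{eq:H}
\int_IS_t^\theta H\,du=\Delta_t\ \text{ for all }t,\qquad
\int H\,d\nu^T=0,\qquad \sup|H|=O(\delta(\theta)).
\end{equation}
Add $H$ to the background's joint density of $(x,u)$ given $z$. By the third condition, the result is nonnegative for $\theta$ near $\theta_0$. By the second, the distribution of $u$ is unchanged and remains independent of $z$. By the first, the data have the true distribution. So \eqref{eq:H} proves the theorem.

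Let $E_x\subset L^2(I)$ be the span of $S_0^\theta(x,\cdot),\dots,S_T^\theta(x,\cdot)$. These functions are linearly independent, because they are analytic and $S_{t+1}^\theta/S_t^\theta\to0$ as $u\to\infty$. By compactness, their Gram matrices have uniformly bounded inverses. Let $\Pi_x$ be the orthogonal projection on $E_x$, and let $\bar\Pi=\int\Pi_x\,d\nu^T$. This is a self-adjoint operator with a continuous kernel. It satisfies $0\le\bar\Pi\le\mathrm{Id}$, and it fixes the constants.

It fixes nothing else. If $\bar\Pi f=f$, then $f\in E_x$ for almost every $x$, and so for every $x$ by continuity. Extend $f$ analytically to $\R$ and take $x$ in the interior of $\X^T$. Moving every $x_t$ by $s\beta/\|\beta\|^2$ translates $E_x$ by $s$. So all small translates of $f$, and hence all its derivatives, lie in the finite-dimensional space $E_x$. Thus $f$ is a finite sum of polynomials times complex exponentials. It also has finite limits at $\pm\infty$, as every element of $E_x$ does. So it is constant.

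Since $\bar\Pi$ is compact, its norm on the orthogonal complement of the constants is less than one. By continuity, this holds uniformly for $\theta$ near $\theta_0$.

Let $H^0(x,z,\cdot)$ be the unique element of $E_x$ that satisfies the first condition in \eqref{eq:H}. Put $b=\int H^0\,d\nu^T$. Since $\Delta_0=0$, the function $b(z,\cdot)$ is orthogonal to the constants. We can therefore solve $(\mathrm{Id}-\bar\Pi)\phi=b$ in that complement, for each $z$. The identity $\phi=b+\bar\Pi\phi$ shows that $\sup|\phi|=O(\delta(\theta))$. Then
\[
H=H^0-(\mathrm{Id}-\Pi_x)\phi
\]
satisfies all three conditions in \eqref{eq:H}. \qed

\end{document}
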